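# THE FINAL TOPOLOGY ON OCCUPATION MEASURES OF STOPPED MARKOV PROCESSES: OPEN SETS, SEPARATION AND COUNTABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

To solve a constrained stopping problem, Dufour and Piunovskiy gave the set of possibly infinite occupation measures the final topology induced by the strategic measures. This paper determines what that topology is. The model has a Borel state space, a compact action space containing a stopping action, and transitions that are setwise continuous in the action. We describe all open sets through the discounted linear programs and show that the convex ones form a base. The space is Hausdorff, and then metrizable, exactly when almost all of the state space is covered by countably many sets to which late visits are uniformly unlikely. This holds whenever every policy is absorbed almost surely. For the stopping of an uncontrolled chain, the space is Hausdorff exactly when the conservative part of the chain is null. In that setting, first countability, generation of the topology by the nonnegative costs, and pure atomicity of the conservative part are equivalent.

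*Keywords:* Optimal stopping; Markov decision process; occupation measure; final topology; Hopf decomposition

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60G40, 60J05

## 1. Introduction

This paper examines the topology that Dufour and Piunovskiy [3, Section 5] placed on the occupation measures of a stopped Markov chain. These measures need not be σ-finite, so the usual weak topologies are not available. They therefore took the finest topology that makes the occupation measure a continuous function of the strategic measure. The resulting space is compact and all nonnegative costs are lower semicontinuous on it, which gives their existence theorem. The device was later used for general Markov decision processes (MDPs) in [2] and [11].

The definition does not say when two occupation measures are close, because one measure may come from many very different policies. Are limits unique? Is the space metrizable? Does the topology contain anything besides the lower semicontinuity of the costs?

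The closest results known to us concern absorbing models, in which every policy has a finite expected lifetime. Piunovskiy and Zhang [12] proved that, in an absorbing semicontinuous model, the occupation measure is a weakly continuous function of the strategic measure if and only if the model is uniformly absorbing. Under setwise continuity, Dufour and Prieto-Rumeau [4] proved that uniform absorption is equivalent to weak-strong compactness of the set of occupation measures; see also [5]. These results identify the final topology for uniformly absorbing models. For other absorbing models they show only that it is not the usual one. They do not apply to the problem of [3], where the controller may continue for ever.

We answer the three questions for every chain covered by [3], and the first two for controlled chains as well. For a chain with conservative part $C$, the answer is as follows.

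| Conservative part | Space of occupation measures |
|---|---|
| null | compact metrizable, generated by the costs |
| nonnull and purely atomic | not $T_1$, second countable, generated by the costs |
| not purely atomic | not $T_1$, not first countable, not generated by the costs |

In all three cases we describe the open sets without reference to policies. For absorbing models that are not uniformly absorbing, the final topology turns out to be a weighted weak-strong topology. The main tool is a rescheduling property: any initial behaviour that fits under an occupation measure is, up to an arbitrarily small error, the beginning of a policy with exactly that occupation measure.

The model is set up in Section 2. Section 3 contains the results for controlled chains and Section 4 illustrates them. Section 5 classifies the stopping problems. The longer proofs are collected in Appendix A.

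We use the following notation. For a measure $\xi$ on $E\times A$, $\xi^E$ is its marginal on $E$, $\xi(f)$ is the integral of $f$, and $f\xi$ is the measure with density $f$. The total variation norm is $\|\cdot\|$. If $\alpha$ is finite and $\xi^E\le\alpha$, then $\xi=\alpha\otimes q$ for some substochastic kernel $q$ on $A$ given $E$. All our measures are countable sums of finite ones, so for finite $\eta$ the measures $\eta\wedge\mu$ and $(\eta-\mu)^+$ can be defined through densities. The *ws-topology* on finite signed measures is generated by the maps $\xi\mapsto\xi(f)$, where $f$ is bounded, measurable, and continuous in the action. A ws-compact set of nonnegative measures is metrizable, because on it the ws-topology agrees with the weak topology. Compact spaces are not assumed to be Hausdorff.

## 2. Problem formulation

### 2.1. Control model

Let $E$ be a Borel space and $\nu$ an initial distribution. Let $Q$ be a substochastic kernel on $E$ given $E\times A$. The missing mass is absorbed in a cemetery outside $E$. The following condition is in force throughout.

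**Condition 2.1.** *The action space $A$ is compact metric, and $a\mapsto Q(B\mid x,a)$ is continuous for all $x\in E$ and $B\in\mathcal B(E)$. There is an isolated stopping action $\mathsf s$, with $Q(E\mid x,\mathsf s)=0$ for all $x$, and there is at least one other action.*

For a randomized, history-dependent policy $\pi$ and $0<\beta<1$, put
$$
\gamma^\pi_t(\Gamma)=\mathrm P^\pi_\nu[(x_t,a_t)\in\Gamma],\qquad 
\mu^\pi=\sum_{t\ge0}\gamma_t^\pi,\qquad 
\mu^\pi_\beta=\sum_{t\ge0}\beta^t\gamma_t^\pi ,
$$
where $\Gamma\in\mathcal B(E\times A)$. Let $\mathcal D$ be the set of all occupation measures $\mu^\pi$. The strategic measures $\mathrm P^\pi_\nu$ form a compact set in the ws$^\infty$-topology ([14, Theorem 6.6]; see also [1]). As in [3], $\mathcal D$ carries the final topology of the map $\mathrm P^\pi_\nu\mapsto\mu^\pi$.

The *stopping problem* of [3] is the case $A=\{0,1\}$, $\mathsf s=1$, $Q(\cdot\mid x,0)=S(\cdot\mid x)$, with $S$ stochastic. An element of $\mathcal D$ is then a pair $(\mu_o,\mu_\tau)$ of running and stopped occupation measures.

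Let $\sigma$ be the policy that draws its actions independently from a fixed law with support $A\setminus\{\mathsf s\}$. Let $P$ be its transition kernel, and set
$$\lambda=\sum_{t\ge0}2^{-t-1}\nu P^t .$$
By continuity, $P(B\mid x)=0$ implies that $Q(B\mid x,a)=0$ for all $a$. Hence, by induction, $(\gamma^\pi_t)^E\ll\lambda$ for all $\pi$ and $t$.

### 2.2. Schedules

**Definition 2.1.** For $0<\beta\le1$, a *$\beta$-schedule* is a sequence $\gamma=(\gamma_t)_{t\ge0}$ of measures on $E\times A$ such that
$$\gamma_0^E\le\nu,\qquad \gamma_{t+1}^E\le\beta\gamma_tQ .$$
A 1-schedule is called a *schedule*. Its *sum* is $\Sigma\gamma=\sum_t\gamma_t$, and its *residuals* are $\rho_0=\nu-\gamma_0^E$ and $\rho_{t+1}=\gamma_tQ-\gamma_{t+1}^E$. It is *complete* if all its residuals vanish.

A $\beta$-schedule satisfies $\|\gamma_t\|\le\beta^t$. Schedules are ordered termwise and carry the product of the ws-topologies. Let $\mathcal M$ be the set of complete schedules.

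**Lemma 2.1.** *The set of schedules and the set $\mathcal M$ are convex, compact and metrizable. The topology of $\mathcal D$ is the final topology of $\Sigma\colon\mathcal M\to\mathcal D$.*

*Proof.* Convexity is clear. Each $\gamma^\pi$ is complete, and disintegrating a complete schedule gives a Markov policy that generates it. Thus $\mathrm P^\pi_\nu\mapsto\gamma^\pi$ is a continuous map from a compact space onto the Hausdorff space $\mathcal M$. It is therefore a quotient map, and $\mathcal M$ is compact. This does not depend on how the process is continued after absorption, so it covers the construction in [3].

Now add a second stopping action. Discarding its mass maps the complete schedules of the enlarged model continuously onto the set of all schedules, which is therefore compact. Metrizability follows coordinatewise. ∎

## 3. Structure of the final topology

We first describe the open sets (Theorem 3.1), then decide when the space is Hausdorff (Theorem 3.2), and finally compare it with the topology generated by the costs (Theorem 3.3). We begin with the rescheduling property.

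**Proposition 3.1.** *Let $\mu\in\mathcal D$, let $\gamma$ be a schedule, let $T\ge0$, and let*
$$\varepsilon>\Big\|\Big(\sum_{t\le T}\gamma_t-\mu\Big)^+\Big\|.$$
*Then there is $\hat\gamma\in\mathcal M$ with $\Sigma\hat\gamma=\mu$ and $\|(\gamma_t-\hat\gamma_t)^+\|\le\varepsilon$ for all $t\le T$.*

The proof is in Section A.1.

For $0<\beta<1$, consider the feasible set of the discounted linear program in inequality form,
$$\mathcal L_\beta=\{\eta\text{ a finite measure on }E\times A:\ \eta^E\le\nu+\beta\eta Q\}.$$
These sets increase with $\beta$. Let $\mathcal L$ be their union.

**Definition 3.1.** A set $W\subset\mathcal L$ is an *open upper set* if $W\cap\mathcal L_\beta$ is ws-open in $\mathcal L_\beta$ for every $\beta$, and if $\eta\in W$ and $\eta\le\eta'\in\mathcal L$ imply that $\eta'\in W$. We put
$$U_W=\{\mu\in\mathcal D:\ \mu\ge\eta\text{ for some }\eta\in W\}.$$

**Theorem 3.1.**

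(a) *The open subsets of $\mathcal D$ are exactly the sets $U_W$, with $W$ an open upper set.*

(b) *The convex open sets form a base of $\mathcal D$.*

(c) *The closure of $\{\mu\}$ contains $\{\mu'\in\mathcal D:\mu'\le\mu\}$. If $A$ is finite, the two sets are equal, so $\mathcal D$ is $T_0$.*

The proof is in Section A.2. The existence argument of [3] needs only lower semicontinuity of the criteria. We can now list all criteria with that property, linear or not.

**Corollary 3.1.** *A function $J\colon\mathcal D\to[0,\infty]$ is lower semicontinuous if and only if*
$$J(\mu)=\sup\{j(\eta):\eta\in\mathcal L,\ \eta\le\mu\}$$
*for some nondecreasing $j\colon\mathcal L\to[0,\infty]$ that is lower semicontinuous on every $\mathcal L_\beta$.*

*Proof.* If $J$ has this form, then $\{J>q\}=U_{\{j>q\}}$. Conversely, put $j(\eta)=\inf\{J(\mu):\mu\ge\eta\}$, with $\inf\emptyset=\infty$. Let $W_q$ be the set of $\eta\in\mathcal L$ dominated by no element of $\{J\le q\}$. The proof of Theorem 3.1(a) shows that $W_q$ is an open upper set and that $U_{W_q}=\{J>q\}$. Since $\{j>q\}=\bigcup_{q'>q}W_{q'}$, the assertions follow. ∎

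**Remark 3.1.** The proof of Theorem 3.1 does not use the stopping action. Parts (a) and (b) also hold, with the same proof, for the weakly continuous models with compact action space of [11], if the ws-topology is replaced everywhere by the weak topology. The description in (a) resembles the Scott topology of domain theory [8].

We turn to the separation of points.

**Definition 3.2.** A set $B\in\mathcal B(E)$ is *fading* if
$$\lim_{T\to\infty}\ \sup_\pi\ \mathrm P^\pi_\nu[x_t\in B\text{ for some }t\ge T]=0 .$$

**Lemma 3.1.** *There is a set $C\in\mathcal B(E)$, unique up to a $\lambda$-null set, with the following properties.*

(a) *$C^c$ is a countable union of fading sets, and every fading subset of $C$ is $\lambda$-null.*

(b) *$Q(C^c\mid x,a)=0$ for all $x\in C$ and $a\in A$.*

(c) *Some measurable $w\colon E\to[0,1]$, zero on $C$ and positive $\lambda$-a.e. on $C^c$, satisfies*
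$$\lim_{T\to\infty}\ \sup_\pi\sum_{t\ge T}\gamma_t^\pi(w)=0. \tag{3.1}$$

**Theorem 3.2.** *The following assertions are equivalent.*

(a) *$\mathcal D$ is Hausdorff.*

(b) *$\mathcal D$ is metrizable.*

(c) *$\lambda(C)=0$.*

(d) *Some measurable $w\colon E\to(0,1]$ satisfies (3.1).*

*For any $w$ as in (d), the map $\mu\mapsto w\mu$ is an affine homeomorphism of $\mathcal D$ onto a ws-compact convex set of finite measures.*

These results are proved in Sections A.3 and A.4. Uniform absorption is the case $w\equiv1$ of (3.1). The next corollary shows that some positive weight exists under a much weaker hypothesis.

**Corollary 3.2.** *If every policy reaches the cemetery almost surely, then assertions (a), (b) and (d) and the last assertion of Theorem 3.2 hold. This remains true for models without a stopping action. In particular, it applies to every absorbing model with compact action space and setwise continuous transitions.*

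*Proof.* Add a stopping action if there is none, which preserves the hypothesis. The continuous functions $\gamma\mapsto\|\gamma_T\|$ decrease to zero on $\mathcal M$. By Dini's theorem, $E$ is fading, so (d) holds. The deduction of the other assertions from (d) does not use the stopping action. ∎

When $A$ is finite, the *cost topology* is the coarsest topology on $\mathcal D$ for which $\mu\mapsto\mu(c)$ is lower semicontinuous for every measurable $c\ge0$. It is contained in the final topology, because
$$(\Sigma\gamma)(c)=\sup_{T,k}\sum_{t\le T}\gamma_t(c\wedge k).$$
For the stopping problem, this inclusion is part of [3, Lemma 5.1].

**Theorem 3.3.** *Suppose that $A$ is finite and that $\lambda$ is purely atomic on $C$, the case $\lambda(C)=0$ included. Then the final topology equals the cost topology and is second countable.*

The proof is in Section A.5. In particular, if $E$ is countable and $A$ is finite, the topology is generated by the sets $\{\mu:\mu(x,a)>q\}$.

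## 4. Examples

**Example 4.1.** Take the stopping problem for a chain with one state. An occupation measure is a pair $(u,g)=(\mathrm E[\tau],\mathrm P[\tau<\infty])$, and
$$\mathcal D=\{(u,1):0\le u\le\infty\}\cup\{(\infty,g):0\le g\le1\}.$$
By Theorem 3.3, the topology is generated by the sets $\{u>q\}$ and $\{g>q\}$. The single point $(\infty,1)$ is dense.

**Example 4.2.** For a controlled chain, transience does not make $\mathcal D$ Hausdorff. Let $E=\{0,1,2,\dots\}\cup\{z\}$ and $\nu=\delta_0$. In state $n$ one may stop, move to $n+1$, or jump to $z$. In state $z$ all three actions lead to the cemetery. No state is ever visited twice, but $z$ can be reached arbitrarily late. Thus $C=\{z\}$, and $\mathcal D$ is not Hausdorff.

On the other hand, suppose that $\mu\le\mu'$ in $\mathcal D$. The two measures have the same total mass at state $0$, so they agree there. By induction they agree at every $n$, and then at $z$. By Theorem 3.1(c), $\mathcal D$ is $T_1$.

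## 5. Classification for the optimal stopping problem

In this section the chain is uncontrolled, so $P=S$. Put $G=\sum_{t\ge0}S^t$. Sets of finite $\nu G$-measure are fading, and Lemma 3.1(c) gives $\nu G(w)<\infty$. Hence
$$C=\{\mathrm d(\nu G)/\mathrm d\lambda=\infty\}\qquad\lambda\text{-a.e.} \tag{5.1}$$
Thus $C$ is the conservative part in the Hopf decomposition of $S$ acting on $L^1(\lambda)$. We use two classical facts [10, Section 3.1], [13, Chapter 4].

(H1) For each finite measure $\alpha\ll\lambda$, the density of $\alpha G$ is $0$ or $\infty$ almost everywhere on $C$.

(H2) The sets $I\subset C$ such that $S(I\mid x)=1$ for almost all $x\in I$ form a σ-algebra $\mathcal I$ on $C$. If $I$ is an atom of $(\mathcal I,\lambda)$ and $B\subset I$ has positive measure, then the chain reaches $B$ almost surely from almost every point of $I$.

**Theorem 5.1.** *Consider the stopping problem for an arbitrary Markov chain on a Borel space.*

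(a) *Each of the following is equivalent to $\lambda(C)=0$: $\mathcal D$ is $T_1$; $\mathcal D$ is Hausdorff; $\mathcal D$ is metrizable.*

(b) *Each of the following is equivalent to $\lambda$ being purely atomic on $C$: $\mathcal D$ is first countable; $\mathcal D$ is second countable; the final topology equals the cost topology.*

The proof is in Section A.6.

**Corollary 5.1.** *In the stopping problem, two elements of $\mathcal D$ can be separated by a continuous real function if and only if they differ on $C^c\times A$. In particular, if $\lambda(C^c)=0$, every continuous real function on $\mathcal D$ is constant.*

*Proof.* By (3.1), the maps $\mu\mapsto\mu(wf)$ are continuous for bounded measurable $f$. They separate measures that differ on $C^c\times A$.

Conversely, let $\mu=\mu^\pi$. Let $\mu'$ be generated by following $\pi$ until the chain enters $C$ and never stopping from then on. By Lemma 3.1(b), the law of entrance into $C$, and hence $\mu'$, depends only on the restriction of $\mu$ to $C^c\times A$. By (H1), $(1-\varepsilon)\mu+\varepsilon\mu'\ge\mu'$ for $0<\varepsilon<1$. By Theorem 3.1(c), a continuous function takes the same value at these two points. Mixing the schedules shows that the first point converges to $\mu$ as $\varepsilon\downarrow0$. So the function takes the same value at $\mu$ and $\mu'$. ∎

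**Remark 5.1.** Random walks started at the origin exhibit all three cases. For $d\ge3$, the simple walk on $\mathbb Z^d$ and the Gaussian walk on $\mathbb R^d$ both give compact metrizable spaces. For $d\le2$, the simple walk gives a second countable space that is not $T_1$, and the Gaussian walk gives a space that is not first countable. The necessity of atomicity in Theorem 5.1(b) is asserted only for uncontrolled chains.

## Appendix A

### A.1. Proof of Proposition 3.1

We need one lemma that removes mass from a schedule and one that adds mass.

**Lemma A.1.** *Let $\gamma$ be a $\beta$-schedule, $0<\beta\le1$, and let $\theta\colon E\times A\to[0,1]$ be measurable. There is a $\beta$-schedule $\gamma'$ such that*
$$\gamma'_t\le\theta\gamma_t,\qquad\|\gamma_t-\gamma_t'\|\le\sum_{s\le t}\gamma_s(1-\theta).$$

*Proof.* Write $\gamma_t=\alpha_t\otimes q_t$, where $\alpha_0=\nu$ and $\alpha_{t+1}=\beta\gamma_tQ$. Define $\alpha'_0=\nu$, $\gamma'_t=\theta(\alpha'_t\otimes q_t)$ and $\alpha'_{t+1}=\beta\gamma'_tQ$. By induction, $\alpha_t'\le\alpha_t$. The estimate follows from
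$$\gamma_t-\gamma'_t=(1-\theta)\gamma_t+\theta\big((\alpha_t-\alpha'_t)\otimes q_t\big)$$
and $\|\alpha_{t+1}-\alpha'_{t+1}\|\le\|\gamma_t-\gamma'_t\|$. ∎

**Lemma A.2.** *Let $\gamma$ be a schedule with sum $\eta$, and suppose that $\eta\le\eta'\in\mathcal L_\beta$. There is a schedule $\gamma'\ge\gamma$ with sum $\eta'$ and the following properties.*

(a) *If $\gamma=0$, then $\gamma'$ is a $\beta$-schedule.*

(b) *If $(\eta')^E=\nu+\beta\eta'Q$, then every residual of $\gamma'$ has mass at most $(1-\beta)(1+\|\eta\|)$.*

*Proof.* The residuals $\rho_t$ of $\gamma$ add up to $\rho=\nu+\eta Q-\eta^E$. Put $\xi=\eta'-\eta$ and $\alpha=\rho+\beta\xi Q$. Then
$$\alpha-\xi^E=\big(\nu+\beta\eta'Q-(\eta')^E\big)+(1-\beta)\eta Q\ge0, \tag{A.1}$$
so $\xi=\alpha\otimes q$ with $q$ substochastic. Define
$$\alpha_0=\rho_0,\qquad\xi_t=\alpha_t\otimes q,\qquad\alpha_{t+1}=\rho_{t+1}+\beta\xi_tQ .$$
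We have $\sum_t\|\alpha_t\|\le\|\rho\|/(1-\beta)$. Both $\sum_t\alpha_t$ and $\alpha$ are fixed points of the contraction $\chi\mapsto\rho+\beta(\chi\otimes q)Q$. Hence they coincide, and $\sum_t\xi_t=\xi$.

Set $\gamma'_t=\gamma_t+\xi_t$. With $\xi_{-1}=0$, its residual at time $t$ is
$$(\alpha_t-\xi_t^E)+(1-\beta)\xi_{t-1}Q\ge0 .$$
Thus $\gamma'$ is a schedule with sum $\eta'$. If $\gamma=0$, then $\rho_t=0$ for $t\ge1$, which gives (a). Part (b) follows from (A.1), from $\alpha_t-\xi_t^E\le\alpha-\xi^E$, and from $\|\xi_{t-1}\|\le1$. ∎

*Proof of Proposition 3.1.* We may set $\gamma_t=0$ for $t>T$. Let $\eta=\Sigma\gamma$ and $\mu=\mu^\pi$. Choose $\beta_0\in(0,1)$ such that $\|(\eta-\mu^\pi_{\beta_0})^+\|<\varepsilon$. Apply Lemma A.1 with $\theta=\mathrm d(\eta\wedge\mu^\pi_{\beta_0})/\mathrm d\eta$. We obtain a schedule $\gamma^0$ with $\Sigma\gamma^0\le\mu^\pi_{\beta_0}$ and $\|\gamma_t-\gamma_t^0\|\le\varepsilon$ for all $t$.

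Define $1-\beta_{k+1}=(1-\beta_k)^2$. Since $(\mu_\beta^\pi)^E=\nu+\beta\mu_\beta^\pi Q$, Lemma A.2 gives successive schedules $\gamma^{k+1}\ge\gamma^k$ with sum $\mu^\pi_{\beta_{k+1}}$. Every residual of $\gamma^{k+1}$ has mass at most
$$(1-\beta_{k+1})\Big(1+\frac1{1-\beta_k}\Big)\le2(1-\beta_k)\longrightarrow0 .$$
For each $t$, the measures $\gamma^k_t$ increase and converge in norm. The limit schedule is complete, dominates $\gamma^0$, and has sum $\mu$. ∎

### A.2. Proof of Theorem 3.1

By Lemma A.2(a), $\mathcal L_\beta$ is the set of sums of $\beta$-schedules. These are the sequences $(\beta^t\gamma_t)$ with $\gamma$ a schedule. Hence $\mathcal L_\beta$ is convex, compact and metrizable.

**Lemma A.3.** *Let $\mu_n\in\mathcal D$, and let schedules $\zeta^n$ converge to $\zeta$. Suppose that, for every $T$,*
$$\Big\|\Big(\sum_{t\le T}\zeta^n_t-\mu_n\Big)^+\Big\|\longrightarrow0 .$$
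*Then there are $\gamma^n\in\mathcal M$ with $\Sigma\gamma^n=\mu_n$ that converge along a subsequence to some $\gamma\ge\zeta$. Every closed set containing all the $\mu_n$ contains $\Sigma\gamma$. If $\zeta$ is complete, then $\gamma=\zeta$.*

*Proof.* Apply Proposition 3.1 with $T_n\to\infty$ slowly enough that the errors $\varepsilon_n$ tend to zero, and extract a convergent subsequence. For $t\le T_n$ and continuous $0\le f\le1$, we have $\zeta_t^n(f)\le\gamma^n_t(f)+\varepsilon_n$. Hence $\zeta\le\gamma$. The second assertion is the continuity of $\Sigma$. If $\zeta$ is complete, induction shows that $\gamma_t$ and $\zeta_t$ have the same marginal, so they are equal. ∎

*Proof of Theorem 3.1.* (a) Let $W$ be an open upper set, and suppose that $\mu^\pi\ge\eta\in W\cap\mathcal L_\beta$. Write $\eta$ as the sum of a $\beta$-schedule. For $b<1$, apply Lemma A.1 with $\theta_b=\mathrm d(\eta\wedge\mu_b^\pi)/\mathrm d\eta$. The new sum $\eta_b\in\mathcal L_\beta$ satisfies $\eta_b\le\mu^\pi_b$ and
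$$\|\eta-\eta_b\|\le\sum_t\min\{\beta^t,\eta(1-\theta_b)\}\longrightarrow0\qquad(b\uparrow1).$$
For $b$ near 1 we therefore have $\eta_b\in W$, and so $\mu_b^\pi\in W$. This proves that
$$\Sigma^{-1}(U_W)=\bigcup_{b<1}\Big\{\gamma\in\mathcal M:\sum_tb^t\gamma_t\in W\Big\},$$
and the right-hand side is open.

Conversely, let $U$ be open and $F=\mathcal D\setminus U$. Let $W$ be the set of $\eta\in\mathcal L$ dominated by no element of $F$. It is an upper set, and $U_W\subset U$.

To see that $W$ is open, let $\eta_n\to\eta$ in $\mathcal L_\beta$, with $\eta_n\le\mu_n\in F$. Choose $\beta$-schedules $\zeta^n$ with sums $\eta_n$. A subsequence converges to a schedule $\zeta$, whose sum is $\eta$ because $\|\zeta^n_t\|\le\beta^t$. Lemma A.3 gives $\eta\le\Sigma\gamma\in F$. Thus $\mathcal L_\beta\setminus W$ is closed.

Finally, suppose that $\mu^\pi\notin U_W$, and let $\beta_n\uparrow1$. Each $\mu^\pi_{\beta_n}$ is dominated by some $\mu_n\in F$. Lemma A.3, with $\zeta^n_t=\beta_n^t\gamma^\pi_t$, gives $\mu^\pi\in F$. Hence $U=U_W$.

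(b) The construction follows the proof of the Banach–Dieudonné theorem [9, §21.10]. Let $\mu\ge\eta\in W\cap\mathcal L_{\beta_0}$, and let $\beta_k\uparrow1$. Put $K_0=\{\eta\}$. Given a compact convex set $K_k\subset W\cap\mathcal L_{\beta_k}$, let $K'_k$ be the set of elements of $\mathcal L_{\beta_{k+1}}$ that dominate an element of $K_k$. It is compact, convex and contained in $W$.

Choose a closed convex ws-neighbourhood $V$ of zero such that $K'_k+V$ misses the compact set $\mathcal L_{\beta_{k+1}}\setminus W$, and put
$$K_{k+1}=(K'_k+V)\cap\mathcal L_{\beta_{k+1}} .$$
The increasing union $W'=\bigcup_kK_k$ is a convex upper set contained in $W$. It is open, because $K_{k+1}$ is a neighbourhood of $K_k$ in $\mathcal L_{\beta_{k+1}}$. Thus $U_{W'}$ is convex and open, and $\mu\in U_{W'}\subset U_W$.

(c) By (a), an open set containing $\mu'$ contains every $\mu\ge\mu'$. This is the first assertion. If $A$ is finite, the set $\{\mu':\mu'\le\mu\}$ is closed in the cost topology, which gives the second. ∎

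### A.3. Proof of Lemma 3.1

Choose a countable family of fading sets whose union has the largest possible $\lambda$-measure. If $B$ is fading, then so is $\{x:P(B\mid x)>1/j\}$, because the controller can switch to $\sigma$ at a late visit to this set. Close the family under these countably many operations, and let $C^c$ be its union. Then (a) and (b) hold, and (a) gives uniqueness.

For (c), fix a fading set $B$. Put $\mathcal Qv=\sup_aQv(\cdot,a)$. For bounded measurable $v$, the supremum can be taken over a countable dense set of actions, so it is measurable and is approached by measurable selectors. Define
$$H_0=\mathbf 1_B,\qquad H_{n+1}=\max\{\mathbf 1_B,\mathcal QH_n\},\qquad p_T=\lim_n\mathcal Q^TH_n .$$
By backward induction, for any initial law $\alpha$, the number $\alpha(p_T)$ is the supremum of the probabilities of visiting $B$ at some time $t\ge T$. In particular,
$$\nu P^s(p_T)\le\nu(p_{T+s})\longrightarrow0\qquad(T\to\infty).$$
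So $p_T\downarrow0$ $\lambda$-a.e., and the sets $B_k=B\cap\{p_k\le1/2\}$, $k\ge1$, cover almost all of $B$.

Let $N$ count the visits to $B_k$ at times $t\ge T$. After any such visit, the conditional probability of $k$ further visits is at most $1/2$. Hence
$$\mathrm E^\pi_\nu[N]\le2k\,\mathrm P^\pi_\nu[N\ge1]\le2k\,\nu(p_T).$$
Enumerate the sets $B_k$ obtained from the whole family as $D_1,D_2,\dots$. Each $\mathbf 1_{D_i}$ satisfies (3.1), and $M_i=\sup_\pi\mu^\pi(D_i\times A)$ is finite. The function $w=\sum_i2^{-i}(1+M_i)^{-1}\mathbf 1_{D_i}$ has the required properties. ∎

### A.4. Proof of Theorem 3.2

The main step is to show that a fixed nonzero measure can be stopped arbitrarily late. The separation argument used for this is in the spirit of Yan [15].

**Lemma A.4.** *If $\lambda(C)>0$, there is a nonzero measure $\xi\le\lambda$ such that, for every $n$, some policy $\pi_n$ satisfies*
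$$\sum_{t\ge n}\gamma_t^{\pi_n}(\,\cdot\times\{\mathsf s\})\ge\xi .$$

*Proof.* Let $R_n$ be the set of $r\ge0$ in $L^1(\lambda)$ such that $r\lambda\le\sum_{t\ge n}\gamma_t(\cdot\times\{\mathsf s\})$ for some $\gamma\in\mathcal M$. These sets are convex and decrease with $n$. Put
$$\delta_n=\sup_{r\in R_n}\int_C(r\wedge1)\,\mathrm d\lambda .$$

Suppose that $\delta_n\to0$. The set
$$V_n=\{v:0\le v\le\mathbf 1_C,\ \lambda(\mathbf 1_C-v)\le\delta_n\}$$
is convex and weak\* compact in $L^\infty(\lambda)$. For $r\in R_n$, the indicator $v$ of $C\cap\{r<1\}$ belongs to $V_n$ and satisfies $\lambda(vr)\le\delta_n$. By the minimax theorem [6], a single $v_n\in V_n$ satisfies $\lambda(v_nr)\le\delta_n$ for all $r\in R_n$.

Put $B_n=\{v_n\ge1/2\}$. Then $\lambda(C\setminus B_n)\le2\delta_n$. Any policy visits $B_n$ at or after time $n$ with probability at most $2\delta_n$, since it could stop at the first such visit. Choose $n_k\to\infty$ with $\sum_k2\delta_{n_k}<\lambda(C)$. Then $\bigcap_kB_{n_k}$ is a fading subset of $C$ of positive measure, which is impossible.

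Hence there are $r_n\in R_n$ with $r_n\le1$ and $\inf_n\lambda(r_n)>0$. A subsequence converges weakly in $L^2(\lambda)$ to some $h\neq0$. By Mazur's lemma, there are $r'_n\in R_n$ converging to $h$ almost everywhere. For large $N$, the function $\inf_{n\ge N}r'_n$ is nonzero and belongs to every $R_n$. Take it as the density of $\xi$. ∎

*Proof of Theorem 3.2.* Lemma 3.1(c) gives (c)⇒(d), after changing $w$ on a null set. Under (d), the series $\sum_tw\gamma_t$ converges in norm, uniformly on $\mathcal M$. So $\mu\mapsto w\mu$ is a continuous injection of the compact space $\mathcal D$ into a Hausdorff space. This gives the last assertion and (b). Clearly, (b) implies (a).

It remains to show that $\mathcal D$ is not Hausdorff when $\lambda(C)>0$. Take $\xi$ and $\pi_n$ from Lemma A.4. After decreasing $\xi$, we may assume that $0\neq\xi\le\nu P^{t_0}$ for some $t_0$. We exchange the roles of early and late mass.

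Let $\sigma'$ follow $\sigma$, except that it stops at time $t_0$ with probability $\mathrm d\xi/\mathrm d(\nu P^{t_0})$. Let $\ell_n\ge\xi$ be the measure stopped by $\pi_n$ at times $t\ge n$. Let $\pi'_n$ follow $\pi_n$, except that a decision to stop at a time $t\ge n$ is replaced, with probability $\mathrm d\xi/\mathrm d\ell_n$, by a permanent switch to $\sigma$.

Let $\kappa$ be the occupation measure of $\sigma$ started from $\xi$. There are measures $\chi_n$ and $\chi$ such that
$$
\mu^{\pi_n}=\chi_n+\xi\otimes\delta_{\mathsf s},\quad
\mu^{\pi'_n}=\chi_n+\kappa,\quad
\mu^{\sigma}=\chi+\kappa,\quad
\mu^{\sigma'}=\chi+\xi\otimes\delta_{\mathsf s}.
$$
Consequently,
$$\mu_n:=\tfrac12(\mu^{\pi_n}+\mu^\sigma)=\tfrac12(\mu^{\pi'_n}+\mu^{\sigma'}).$$
The schedules of $\pi_n$ and $\pi'_n$ agree before time $n$, so along a subsequence they have a common limit $\gamma$. Along this subsequence, $\mu_n$ converges both to $\frac12(\Sigma\gamma+\mu^\sigma)$ and to $\frac12(\Sigma\gamma+\mu^{\sigma'})$. The masses of these limits on $E\times\{\mathsf s\}$ are finite and differ by $\|\xi\|/2$. ∎

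### A.5. Proof of Theorem 3.3

Let $Z$ be the countable set of atoms of $\lambda$ in $C$. Consider the indicators of the points of $Z\times A$, together with the functions $w\mathbf 1_\Gamma$, where $\Gamma$ runs through a countable algebra generating $\mathcal B(E\times A)$. Let $\mathcal T_0$ be the coarsest topology making these costs lower semicontinuous. It is second countable and is contained in the cost topology.

It therefore suffices to prove the following: if $F$ is closed in the final topology, $\mu_n\in F$, and $\mu_n\to\mu$ in $\mathcal T_0$, then $\mu\in F$.

Write $\mu=\Sigma\gamma$ and $\mu_n=\Sigma\gamma^n$ with complete schedules. Passing to a subsequence, assume that $\gamma^n\to\bar\gamma$, and put $\bar\mu=\Sigma\bar\gamma$. A superscript $\circ$ denotes restriction to $C^c\times A$.

*Step 1: $\mu^\circ=\bar\mu^\circ$.* The costs $w\mathbf 1_\Gamma$ are finite and continuous on $\mathcal D$. Hence $w\mu\le w\bar\mu$, that is, $\mu^\circ\le\bar\mu^\circ$.

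By Lemma 3.1(b), $\gamma^\circ$ is a schedule, and its sum is at most $\bar\mu$. Lemma A.3, applied to constant sequences, gives complete schedules with sum $\bar\mu$ that converge to some $\gamma'\ge\gamma^\circ$. No mass enters $C^c$ from $C$, so induction on the marginals gives $(\gamma')^\circ=\gamma^\circ$. By continuity, $w\bar\mu=w\Sigma\gamma'=w\mu$, as required.

*Step 2: joining the schedules.* For a complete schedule $\zeta$, let $e_t(\zeta)$ be the law of entrance into $C$ at time $t$. It is the restriction to $C$ of $\nu$ if $t=0$, and of $\zeta^\circ_{t-1}Q$ otherwise. By Step 1,
$$e:=\sum_te_t(\gamma)=\sum_te_t(\bar\gamma).$$
Take a policy generating $\gamma$, and let $\tau_C$ be the entrance time into $C$. For $z\in Z$ with $e(z)>0$, let $\kappa^z_s$ be the restriction to $E\times A$ of the conditional law of $(x_{\tau_C+s},a_{\tau_C+s})$, given entrance at $z$. Then $\kappa^z$ is a complete schedule for the initial law $\delta_z$, and
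$$\mu=\mu^\circ+\sum_ze(z)\,\Sigma\kappa^z .$$
Define the schedules
$$\zeta_t^n=(\gamma_t^n)^\circ+\sum_{r\le t}\sum_z\min\{e_r(\gamma^n)(z),\,e_r(\bar\gamma)(z)\}\,\kappa^z_{t-r}.$$
Since $e_r(\gamma^n)(z)\to e_r(\bar\gamma)(z)$, dominated convergence shows that $\zeta^n$ tends to the complete schedule
$$\zeta_t=\bar\gamma_t^\circ+\sum_{r\le t}\sum_ze_r(\bar\gamma)(z)\,\kappa^z_{t-r},$$
whose sum is $\mu$.

Fix $T$. On $C^c\times A$ we have $\sum_{t\le T}\zeta_t^n\le\mu_n$. On $C\times A$ this sum is bounded by the finite measure $\eta=\mathbf 1_C\sum_{t\le T}\zeta_t$. The measure $\eta$ is carried by $Z\times A$, and at each point of this set
$$\liminf_n\mu_n(z,a)\ge\mu(z,a)\ge\eta(z,a).$$
Hence $\|(\eta-\mu_n)^+\|\to0$, and Lemma A.3 gives $\mu\in F$. ∎

### A.6. Proof of Theorem 5.1

Let $m$ be the product of $\lambda$ and the counting measure on $\{0,1\}$. Every schedule satisfies $\gamma_t\le2^{t+1}m$. For $\Gamma\in\mathcal B(E\times A)$, put
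$$F_k(\Gamma)=\{\mu\in\mathcal D:\ \mu(\Gamma\setminus N)=0\text{ for some }N\text{ with }m(N)\le1/k\}.$$

**Lemma A.5.** *Suppose that some $\mu^*\in\mathcal D$ with $\mu^*(\Gamma)>0$ lies in the closure of every $F_k(\Gamma)$. Then the final topology is not first countable and differs from the cost topology.*

*Proof.* Suppose that one of the conclusions fails. We claim that there are nonempty finite sets $F'_k\subset F_k(\Gamma)$ such that
$$\text{every neighbourhood of }\mu^*\text{ meets }F'_k\text{ for all large }k. \tag{A.2}$$
If $\mu^*$ has a decreasing countable base of neighbourhoods, choose one point of $F_k(\Gamma)$ in the $k$th of them.

If the two topologies coincide, we adapt Kaplansky's argument for weak closures [9, §24.1]. Let $K_k$ be the weak\* compact set of $k$-tuples $(c_1,\dots,c_k)$ in $L^\infty(m)$ such that
$$0\le c_i\le k,\qquad(\mu^*\wedge km)(c_i)\ge1+1/k\qquad(i\le k).$$
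For each tuple, some $\mu\in F_k(\Gamma)$ satisfies $\mu(c_i)>1$ for all $i$. For fixed $\mu$, this condition is weak\* open in $K_k$, because $\mu(c)=\sup_j(\mu\wedge jm)(c)$. So a finite set $F'_k$ serves all tuples in $K_k$.

Every cost neighbourhood of $\mu^*$ contains one of the form $\{\mu:\mu(c_i)>1,\ i\le r\}$. For large $k$, the functions $c_i\wedge k$, with repetitions, form a tuple in $K_k$. This proves (A.2).

List the elements of $F'_1,F'_2,\dots$ in order as $\mu_1,\mu_2,\dots$. There are sets $N_j$ with $\mu_j(\Gamma\setminus N_j)=0$ and $m(N_j)\to0$. Since $(\mu^*\wedge m)(\Gamma)>0$, the set
$$U=\{\mu:\mu(\Gamma\setminus N_j)>0\text{ for all }j\ge j_0\}$$
contains $\mu^*$ when $j_0$ is large. It contains no $\mu_j$ with $j\ge j_0$. To contradict (A.2), it remains to show that $U$ is open.

Let $\gamma^n\to\gamma$ in $\mathcal M$, with $(\Sigma\gamma^n)(\Gamma\setminus N_{j_n})=0$ and $j_n\ge j_0$. If $j_n=j$ infinitely often, then $(\Sigma\gamma)(\Gamma\setminus N_j)=0$. Otherwise $j_n\to\infty$, and $\gamma_t^n(\Gamma)\le2^{t+1}m(N_{j_n})\to0$ gives $(\Sigma\gamma)(\Gamma)=0$. In both cases $\Sigma\gamma\notin U$. ∎

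**Lemma A.6.** *If $\lambda$ is not purely atomic on $C$, the hypothesis of Lemma A.5 holds for some $\Gamma$ and $\mu^*$.*

*Proof.* We distinguish two cases. In each, $\Gamma$ and $\mu^*$ are chosen first. We then fix $k$ and put $\varepsilon=1/(2k)$.

*Case 1: $(\mathcal I,\lambda)$ is nonatomic on some $I\in\mathcal I$ of positive measure.* Let $\Gamma=I\times\{0\}$, and let $\mu^*=(\nu G,0)$ be generated by never stopping.

Choose sets $I_n\subset I$ in $\mathcal I$ that are independent, with probability $\varepsilon$, under $\lambda(\cdot\mid I)$. Then $\mathbf 1_{I_n}\to\varepsilon\mathbf 1_I$ weakly in $L^2(\lambda)$. Consider the rule that stops on entering $I\setminus I_n$. Its running measure at time $t$ is $(\mathbf 1_{I^c}+\mathbf 1_{I_n})\nu S^t$, so its occupation measure belongs to $F_k(\Gamma)$.

Any limit point of these schedules has total running measure $(\mathbf 1_{I^c}+\varepsilon\mathbf 1_I)\nu G$, which equals $\nu G$ by (5.1). Its sum therefore dominates $\mu^*$. By Theorem 3.1(c), $\mu^*$ lies in the closure of $F_k(\Gamma)$.

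*Case 2: $(\mathcal I,\lambda)$ is purely atomic.* Some atom $I$ of $\mathcal I$ contains a set $B$ of positive measure on which $\lambda$ is nonatomic. Let $p>0$ be the probability that the unstopped chain enters $I$. By (H2), the hitting distribution $g^*$ of $B$ has mass $p$. Let $\Gamma=B\times\{1\}$, and let $\mu^*$ be the equal mixture of never stopping and stopping on entering $B$. Then $\mu^*(\Gamma)=p/2$ and $\mu^*\le(\nu G,g^*/2)$.

For $B'\subset B$ of positive measure, let $\tau(B')$ be the rule that stops with probability $\varepsilon$ at each visit to a point of $B'$ not visited before. The set $B'$ contains infinitely many disjoint sets of positive measure. By (H2), a path that enters $I$ visits all of them almost surely. Hence the stopped measure $g_{B'}$ of $\tau(B')$ is carried by $B'$ and has mass $p$.

We approximate these rules by entrance times into small random sets. This is an approximate form of purification; for exact results in uniformly absorbing atomless models, see [7]. Take refining finite partitions of $B$ that separate its points. Let $Y_n$ be the union of the cells of the $n$th partition that are retained by independent coins of success probability $\varepsilon$. Nonatomicity gives $\lambda(Y_n)\to\varepsilon\lambda(B)$ in $L^2$.

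Let $\gamma^n$ be the random schedule of the entrance time into $B'\cap Y_n$, and let $\gamma$ be the schedule of $\tau(B')$. Fix $t$ and a bounded measurable $f$. Two independent paths almost surely have no common point in $B$. For large $n$, the distinct points of $B$ that they visit up to time $t$ lie in distinct cells, and so have independent coins. Averaging first over the coins and then using dominated convergence, we obtain
$$\mathrm E[\gamma_t^n(f)]\to\gamma_t(f),\qquad\mathrm E[\gamma_t^n(f)^2]\to\gamma_t(f)^2 .$$
Thus $\gamma^n\to\gamma$ in probability in the compact metrizable space $\mathcal M$.

Given finitely many sets $B'$, choose a subsequence and a realization of $(Y_n)$ along which all the corresponding schedules converge and $\lambda(Y_n)\le1/k$. Mix these rules, giving weight $1/2$ to never stopping. The occupation measures of the mixtures belong to $F_k(\Gamma)$. The limit rule stops only in $C$ and continues for ever with probability at least $1/2$, independently of the path. Its running measure is $\nu G$, by (5.1) and Lemma 3.1(b). Consequently,
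$$(\nu G,g/2)\in\overline{F_k(\Gamma)}\quad\text{for every finite convex combination }g\text{ of the }g_{B'}. \tag{A.3}$$

For each $v\ge0$ in $L^\infty(B,\lambda)$, we have
$$\sup_{B'}g_{B'}(v)=p\|v\|_\infty\ge g^*(v).$$
Apply the Hahn–Banach theorem to the convex set of elements of $L^1(B,\lambda)$ that lie below the density of some $g$ in (A.3). A functional separating this set from $g^*$ would have to be nonnegative, and the last display excludes it. So there are such combinations $g_j$ with $\|(g^*-g_j)^+\|\to0$.

Finally, apply Lemma A.3 with $\mu_j=(\nu G,g_j/2)$ and with $\zeta^j$ equal to a fixed complete schedule of $\mu^*$. It gives $\mu^*\in\overline{F_k(\Gamma)}$. ∎

*Proof of Theorem 5.1.* (a) In view of Theorem 3.2, it suffices to show that $\mathcal D$ is not $T_1$ when $\lambda(C)>0$. Consider the rule that stops with probability $1/2$ at the first entrance into $C$ and otherwise never stops. By (5.1), its running measure is $\nu G$, and its stopped measure is nonzero. By Theorem 3.1(c), the closure of this point contains the different point $(\nu G,0)$.

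(b) If $\lambda$ is purely atomic on $C$, all three properties follow from Theorem 3.3. Otherwise all three fail, by Lemmas A.5 and A.6. ∎
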